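\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Trading determinants for latent width in Fermi Sets:\\
nearly sharp thresholds for Sobolev completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Fermi Sets wavefunction is a sum of $K$ Slater determinants whose coefficients depend on $m$ sum-pooled one-particle features. For $N\ge2$ spinless fermions in $d\ge2$ dimensions, with one pooling stage, no backflow and otherwise unrestricted networks, we determine when these wavefunctions are complete, up to an absolute constant in $m$. In the energy norm $H^1$, completeness requires $K+m\ge dN+1$, and it holds when $K+m\ge dN+9$, $K\ge2$ and $m\ge8$. In particular, with $dN+1$ fixed determinants, eight features suffice for every particle number. In $H^2$, which controls the energy variance, giving up $q$ features costs about $q^2/2$ determinants. In three dimensions, an explicit Slater--Jastrow state already requires $K+m\ge3N-5$ in $H^1$. A molecular eigenfunction that is nonzero where $P$ disjoint electron pairs coalesce requires $K+m\ge P+1$. The constructions use unbounded numerical precision, and the lower bounds hold at any precision.
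\end{abstract}

\maketitle

Neural wavefunctions are now among the most accurate trial states for interacting electrons~\cite{carleo2017,pfau2020}. A basic question about any such architecture is how large it must be before energy minimization can reach every state. Below that size, the calculation can carry a bias that no amount of training removes.

Fu's Fermi Sets~\cite{fu2026} make this question concrete. Their Deep Sets~\cite{zaheer2017} implementation is
\begin{equation}
\psi(\bm R)=\sum_{k=1}^K\rho_k\big(\bm\xi(\bm R)\big)\,\eta_k(\bm R),
\quad
\bm\xi(\bm R)=\sum_{i=1}^N\bm h(\bm r_i),
\label{eq:ansatz}
\end{equation}
where $\bm R=(\bm r_1,\dots,\bm r_N)$ and $\eta_k=\det[\varphi^k_a(\bm r_i)]$. The orbitals $\varphi^k_a:\R^d\to\C$, the feature map $\bm h:\R^d\to\R^m$ and the readouts $\rho_k:\R^m\to\C$ are learned. Enlarging the networks that compute these maps leaves two bottlenecks unchanged: the determinant count $K$ and the latent width $m$.

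Fu showed that $K=dN+1$ and $m=2dN+1$ give uniform approximation on compact domains, building on Refs.~\cite{ye2024,dym2022}. The width is linear because $\bm\xi$ is required to determine the configuration. Carleo and Rossi~\cite{carleo2026} then turned to the Sobolev norms that govern variational calculations. They proved that one or two determinants suffice for $d\le3$, provided the symmetric factors are arbitrary. These results leave open which pairs $(K,m)$ are enough.

In this work we answer that question for the Sobolev norms, up to an additive constant in $m$. For the energy norm, only the sum $K+m$ matters once $K\ge2$ and $m\ge8$, up to that constant. The features therefore need not determine the configuration, and their number need not grow with $N$. On the other hand, $K$ and $m$ cannot both be sublinear, even for simple correlated states.

Throughout, $d\ge2$, $N\ge2$, $D=dN$ and $s\in\{1,2\}$. The fermions are spinless except in Theorem~\ref{thm:coulomb}. Let $H^s_-$ be the antisymmetric subspace of $H^s(\R^D)$. Let $\F(K,m)$ consist of the functions in $H^s_-$ of the form~\eqref{eq:ansatz}. We take $\bm h$, $\rho_k$ and the orbitals to be locally Lipschitz if $s=1$, and $C^2$ if $s=2$, with no bound on their size or derivatives. We call $\F(K,m)$ \emph{$H^s$-complete} if it is dense in $H^s_-$. For Coulomb systems in three dimensions, convergence to an eigenstate in $H^1$ gives convergence of the energy. Convergence in $H^2$ also sends the energy variance to zero.

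\begin{theorem}
\label{thm:main}
Let $0\le q\le D$ be an integer, and put $m_1=8$, $m_2=22$.

\emph{(i)} If $\F(K,D-q)$ is $H^s$-complete, then
\begin{equation}
K\ge\binom{q+s}{s}.
\end{equation}

\emph{(ii)} If $q\ge2s-1$ and
\begin{equation}
K\ge\binom{q+s}{s}+s-1,
\end{equation}
then $\F(K,D-q+m_s)$ is $H^s$-complete. The determinants can be fixed in advance, with polynomial orbitals, and $\bm h$ and $\rho_k$ can be taken smooth.
\end{theorem}

For the energy norm, the theorem gives
\begin{equation}
\begin{aligned}
\text{necessary:}\quad&K+m\ge dN+1,\\
\text{sufficient:}\quad&K+m\ge dN+9,\ \ K\ge2,\ \ m\ge8.
\end{aligned}
\label{eq:law}
\end{equation}
For the second line, take $q=\min(K-1,D)$. With the determinant count $K=dN+1$ of Ref.~\cite{fu2026}, the width drops to eight. In $H^2$ the trade is quadratic. At any fixed width $m\ge22$, the least sufficient $K$ is $D^2/2+O(D)$.

\emph{Taylor expansion at one configuration---}
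Both parts of the theorem rest on the same local algebra. The \emph{jet} $j_{\bm R}f$ is the Taylor polynomial of order $s$ of $f$ at $\bm R$. Jets belong to the algebra $J$ of complex polynomials in $D$ variables modulo terms of degree above $s$. For a map $\bm G=(G_1,\dots,G_p)$, define
\begin{equation}
W_{\bm R}(\bm G)=\operatorname{span}\Big\{j_{\bm R}\big[(\bm G-\bm G(\bm R))^\alpha\eta_k\big]\Big\},
\label{eq:W}
\end{equation}
where $|\alpha|\le s$ and $1\le k\le K$.

Every state~\eqref{eq:ansatz} satisfies
\begin{equation}
j_{\bm R}\psi\in W_{\bm R}(\bm\xi)\quad\text{for almost every }\bm R.
\label{eq:chain}
\end{equation}
For $C^s$ maps, this follows by expanding $\rho_k$ about $\bm\xi(\bm R)$. In the Lipschitz case, $\bm\xi$, $\eta_k$ and $\rho_k\circ\bm\xi$ are differentiable almost everywhere. At such a point, the Lipschitz bound on $\rho_k$ forces the derivative of $\rho_k\circ\bm\xi$ to vanish on the kernel of the derivative of $\bm\xi$. Its gradient is thus a combination of the $\nabla\xi_a$, which gives Eq.~\eqref{eq:chain}.

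For $s=1$, the space $W_{\bm R}(\bm\xi)$ lies in the span of the vectors $(\eta_k,\nabla\eta_k)$ and $(0,\nabla\xi_a)$. Its dimension is at most $K+m$.

\begin{lemma}
\label{lem:local}
Let $p=D-q$, and let $I\subset J$ be the ideal generated by the jets of $G_a-G_a(\bm R)$. Then $W_{\bm R}(\bm G)=J$ if and only if the jets of the $\eta_k$ span $J/I$. Moreover, $\dim J/I\ge\binom{q+s}{s}$, with equality if the $\nabla G_a(\bm R)$ are linearly independent.
\end{lemma}

\begin{proof}
The generators in Eq.~\eqref{eq:W} with $\alpha\ne0$ lie in $I$, which proves one implication. Conversely, suppose that
\[
J=\operatorname{span}\{j_{\bm R}\eta_k\}+\sum_a\big(G_a-G_a(\bm R)\big)J.
\]
Substitute this identity into its last term repeatedly, as in Nakayama's lemma. Products of $s+1$ factors $G_a-G_a(\bm R)$ vanish in $J$, so $J=W_{\bm R}(\bm G)$.

If the gradients are independent, the $G_a-G_a(\bm R)$ can be used as $p$ of the $D$ variables. Then $J/I$ is the jet algebra in $q$ variables, of dimension $\binom{q+s}{s}$. Such jets of $\bm G$ are dense among all jets. Since $\dim I$ is the rank of a matrix that depends continuously on the jet, it cannot be larger at the remaining ones.
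\end{proof}

The proof applies equally to complex-valued $\bm G$.

\emph{Lower bound from product grids---}
If $K$ is too small, $W_{\bm R}$ is a proper subspace at every configuration. This alone is no obstruction, because the subspaces move as the network learns. We must show that they cannot follow an arbitrary target.

A \emph{product grid} is a choice of $M$ points for each particle. It contains $M^N$ configurations but only $NM$ one-particle points. Collect the jets of $\bm h$ and of all orbitals at these points into a vector $\theta\in\C^{bM}$, where $b$ does not depend on $M$. The generators in Eq.~\eqref{eq:W} are polynomials in $\theta$ with rational coefficients. Write $W_{\bm R}(\theta)$ for their span, allowing all complex $\theta$, and set
\begin{equation}
\V_M=\bigcup_\theta\ \prod_{\bm R\in\text{grid}}W_{\bm R}(\theta)\ \subset\ J^{M^N}.
\end{equation}
This set does not depend on where the grid points are. It is the image of a polynomial map defined over $\mathbb Q$. Its Euclidean closure $\overline{\V}_M$ therefore equals its Zariski closure, and is cut out by polynomials with rational coefficients.

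Suppose that $\psi$ is an $H^s$ limit of states in $\F(K,m)$. Along a subsequence, their jets converge almost everywhere. By Fubini's theorem, for almost every grid they converge at all $M^N$ configurations. Equation~\eqref{eq:chain} then gives
\begin{equation}
(j_{\bm R}\psi)_{\bm R\in\text{grid}}\in\overline{\V}_M
\quad\text{for almost every grid.}
\label{eq:grid}
\end{equation}
No convergence of the orbitals or features is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $m=D-q$ and $K<\binom{q+s}{s}$. By Lemma~\ref{lem:local}, every $W_{\bm R}(\theta)$ is a proper subspace of $J$. Hence
\[
\dim\overline{\V}_M\le bM+(\dim J-1)M^N.
\]
For large $M$ this is less than $M^N\dim J$, so some array of jets lies outside $\overline{\V}_M$.

Choose disjoint open cubes $Q_1,\dots,Q_N\subset\R^d$ and $M$ distinct points in each. Take a function in $C_c^\infty(Q_1\times\dots\times Q_N)$ with this array of jets on the resulting grid, and extend it antisymmetrically. Its array stays outside $\overline{\V}_M$ on all nearby grids. By Eq.~\eqref{eq:grid}, it is not a limit of states in $\F(K,m)$.
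\end{proof}

\emph{Universal approximator with few features---}
We now prove part (ii). The determinants and $D-q$ of the features will reproduce the Taylor expansion of the target inside a small cell. The remaining $m_s$ features tell the readouts which cell the configuration occupies. The first task is handled by the following lemma, proved in the Supplementary Material.

\begin{lemma}
\label{lem:generic}
Under the assumptions of Theorem~\ref{thm:main}(ii), there are $K$ determinants with polynomial orbitals and a polynomial map $\bm g:\R^d\to\R^{D-q}$ with the following property. Put $\bm G=\sum_i\bm g(\bm r_i)$. The antisymmetric $\psi\in C_c^\infty(\R^D)$ for which $W_{\bm R}(\bm G)=J$ throughout $\operatorname{supp}\psi$ are dense in $H^s_-$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a target $\psi$ as in Lemma~\ref{lem:generic}, with support $S$. Constants $C$ may depend on $\psi$, $d$ and $N$, but not on the small parameters $\ell$ and $\tau$ below.

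\emph{Step 1: local fits.}
For each $\bm c\in S$, there are polynomials $p_{\bm c,k}$ of degree at most $s$ such that
\begin{equation}
P_{\bm c}(\bm R)=\sum_kp_{\bm c,k}\big(\bm G(\bm R)\big)\,\eta_k(\bm R)
\end{equation}
has the same jet as $\psi$ at $\bm c$. Their coefficients can be bounded uniformly, since a compact family of surjective linear maps has uniformly bounded right inverses. Both $P_{\bm c}$ and $\psi$ are antisymmetric, so we use the same polynomials for all permutations of $\bm c$. For $\bm c\notin S$, set $p_{\bm c,k}=0$. Taylor's theorem gives
\begin{equation}
\big|\partial^\alpha(\psi-P_{\bm c})(\bm R)\big|\le C\ell^{\,s+1-|\alpha|}
\label{eq:taylor}
\end{equation}
for $|\bm R-\bm c|\le\sqrt D\,\ell$ and $|\alpha|\le s$.

\emph{Step 2: shifted meshes.}
Put $L=2s^2+s+1$, so that $m_s=2L$. For $\nu=1,\dots,L$, mesh $\nu$ divides $\R^d$ into cubes of side $\ell$. Its walls lie where a coordinate belongs to $\Lambda_\nu=\ell(\mathbb Z+\nu/L)$. Let $w=\tau\ell$ with $\tau<1/(4L)$. The $2w$-neighborhoods of the sets $\Lambda_\nu$ are then disjoint.

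Each mesh uses two pooled features. The first counts coordinates near its walls:
\begin{equation}
B_\nu(\bm R)=\sum_{i=1}^N\sum_{\mu=1}^d b_\nu(r_i^\mu).
\end{equation}
Here $b_\nu:\R\to[0,1]$ is smooth, equals $1$ within distance $w$ of $\Lambda_\nu$, vanishes beyond distance $2w$, and obeys $|b_\nu^{(j)}|\le Cw^{-j}$ for $j\le s$.

The second records the occupied cubes. Fix a ball in $\R^d$ containing every particle position that occurs in $S$. Give the cubes that meet this ball distinct numbers $1,2,\dots$, and give all other cubes the number $0$. Let $a_\nu$ be smooth and equal to $(N+1)^t$ on the part of each cube numbered $t$ at distance at least $w$ from the walls. Set
\begin{equation}
A_\nu(\bm R)=\sum_{i=1}^Na_\nu(\bm r_i).
\end{equation}

On the open set $\{B_\nu<1\}$, no coordinate is within $w$ of $\Lambda_\nu$. There the digits of $A_\nu$ in base $N+1$ are occupation numbers. Let $\bm c_\nu(\bm R)$ be the configuration obtained by moving each particle to the center of its cube. If a cube numbered $0$ is occupied, then $\bm c_\nu\notin S$ and $p_{\bm c_\nu,k}=0$. Otherwise, $A_\nu$ determines $\bm c_\nu$ up to permutation. In both cases it determines the $p_{\bm c_\nu,k}$.

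Since $A_\nu$ takes finitely many values on this set, interpolation gives polynomials $F_{\nu k}$ such that
\begin{equation}
P^\nu\equiv\sum_kF_{\nu k}(A_\nu,\bm G)\,\eta_k=P_{\bm c_\nu}
\quad\text{on }\{B_\nu<1\}.
\label{eq:Pnu}
\end{equation}

\emph{Step 3: gluing.}
Choose a smooth $\gamma:\R\to[0,1]$ with $\gamma(0)=1$ and $\gamma=0$ on $[\frac12,\infty)$. With $\gamma_\nu=\gamma(B_\nu)$, define
\begin{equation}
\omega_\nu=\gamma_\nu\prod_{\nu'<\nu}(1-\gamma_{\nu'}),
\qquad
\omega_*=\prod_{\nu=1}^L(1-\gamma_\nu).
\end{equation}
These $L+1$ weights sum to one, and their derivatives of order $j\le s$ are bounded by $Cw^{-j}$. Our approximant is
\begin{equation}
\widetilde\psi=\sum_{\nu=1}^L\omega_\nu P^\nu.
\label{eq:approx}
\end{equation}
It has the form~\eqref{eq:ansatz}, with the $D-q+2L$ features $\bm G$, $A_\nu$ and $B_\nu$. It is supported within distance $\sqrt D\,\ell$ of $S$.

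\emph{Step 4: the error.}
We have
\begin{equation}
\psi-\widetilde\psi=\sum_\nu\omega_\nu(\psi-P^\nu)+\omega_*\psi,
\end{equation}
and every term is supported in a fixed bounded region.

Where no coordinate is within $2w$ of any wall, the weights are locally constant. There Eqs.~\eqref{eq:taylor} and~\eqref{eq:Pnu} bound the sum and its derivatives up to order $s$ by $C\ell$. The rest of the region has volume at most $C\tau$, and on it the bound is $C\ell^{s+1}w^{-s}$.

The last term is nonzero only if $B_\nu>0$ for every $\nu$. This requires $L$ \emph{different} coordinates to lie near walls, which happens on a volume at most $C\tau^L$. The derivatives of this term up to order $s$ are bounded by $Cw^{-s}$. Altogether,
\begin{equation}
\|\psi-\widetilde\psi\|_{H^s}^2\le C\big(\ell^2\tau^{1-2s}+\ell^{-2s}\tau^{L-2s}\big).
\label{eq:error}
\end{equation}
Take $\ell=\tau^\beta$ with $\beta=s-\frac12+\frac1{4s}$. The two terms become $\tau^{1/(2s)}$ and $\tau^{1/2}$, and both vanish as $\tau\to0$.
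\end{proof}

Shifted meshes are the device behind Kolmogorov's superposition theorem~\cite{kolmogorov1957}. There the number of meshes grows with $D$, because every point must avoid the walls of some of them. Equation~\eqref{eq:error} shows that in $H^1$ we can discard the configurations that lie near the walls of four meshes at once. This is why the number of extra features is independent of $D$.

\emph{Neural network implementation---}
Multiply the orbitals by a smooth compactly supported envelope that equals one at all particle positions in the support of $\widetilde\psi$. Then $\bm h$ and $\rho_k$ are needed only on compact sets. Feedforward networks with a smooth nonpolynomial activation approximate them there together with their derivatives~\cite{pinkus1999}. Thus completeness also holds with such networks, at the same $K$ and $m$.

The construction also shows how to escape the lower bound. It suffices to return the pooled features to the particles once.

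\begin{corollary}
Let $z_i=r_i^1+\mathrm i\,r_i^2$ and $\eta=\prod_{i<j}(z_j-z_i)$. The functions in $H^1_-$ of the form
\begin{equation}
\eta(\bm R)\sum_{i=1}^Nf\Big(\bm r_i,\sum_{j=1}^N\bm h(\bm r_j)\Big),
\end{equation}
with smooth $\bm h:\R^d\to\R^8$ and $f:\R^d\times\R^8\to\C$, are dense in $H^1_-$.
\end{corollary}

\begin{proof}
The zeros of $\eta$ have codimension two. By Lemma~\ref{lem:delete} below, we may assume that $\psi=\eta\phi$ with $\phi\in C_c^\infty$ symmetric. Replace the fit in Step~1 by
\[
P_{\bm c}=\eta\sum_i\big[\phi(\bm c)/N+\nabla_i\phi(\bm c)\cdot(\bm r_i-\bm c_i)\big],
\]
which obeys Eq.~\eqref{eq:taylor} with $s=1$. By symmetry, $\nabla_i\phi(\bm c)$ depends only on $\bm c_i$ and the unordered configuration $\bm c$. On $\{B_\nu<1\}$, the $i$th summand for $\bm c=\bm c_\nu$ therefore equals $f_\nu(\bm r_i,A_\nu)$ for one smooth function $f_\nu$. Take $f=\sum_\nu\omega_\nu f_\nu$ and apply Step~4.
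\end{proof}

\emph{Correlated states and molecules---}
The target in the proof of Theorem~\ref{thm:main}(i) came from a dimension count, and its distance from $\F(K,m)$ was not estimated. The next theorem supplies a quantitative bound and an explicit target. From now on $s=1$. The remaining proofs are in the Supplementary Material.

\begin{theorem}
\label{thm:explicit}
\emph{(i)} For all $K$, $m$ and $\varepsilon>0$, there is a nonzero antisymmetric $\psi\in C_c^\infty(\R^D)$ such that every $\psi'\in\F(K,m)$ satisfies
\begin{equation}
\|\nabla(\psi-\psi')\|_2^2\ge\Big(1-\frac{K+m}{dN}-\varepsilon\Big)\|\nabla\psi\|_2^2.
\end{equation}

\emph{(ii)} Let $N\ge d+1$, and let $\Phi\ne0$ be a Slater determinant of harmonic-oscillator eigenfunctions. If the Slater--Jastrow state
\begin{equation}
\psi_{\rm SJ}=\Phi\,\exp\Big(\tfrac12\sum_{i<j}|\bm r_i-\bm r_j|\Big)
\end{equation}
lies in the $H^1$ closure of $\F(K,m)$, then
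\begin{equation}
K+m\ge dN+1-\tfrac12d(d+1).
\end{equation}
\end{theorem}

In three dimensions, part (ii) reads $K+m\ge3N-5$. Ordinary pair correlation is thus almost as demanding as completeness.

Finally, consider electrons in $\R^3$ with fixed nuclei,
\begin{equation}
\hat H=-\frac12\sum_i\nabla_i^2-\sum_{i,I}\frac{Z_I}{|\bm r_i-\bm X_I|}+\sum_{i<j}\frac1{|\bm r_i-\bm r_j|}.
\end{equation}
Assign a fixed spin to each electron, so that states are antisymmetric within each spin species. In Eq.~\eqref{eq:ansatz}, let $\bm h$ and all orbitals depend on spin.

\begin{theorem}
\label{thm:coulomb}
Let $\psi_0$ be a bound-state eigenfunction of $\hat H$. Assume that it is nonzero at some configuration where $P\ge1$ disjoint opposite-spin pairs coalesce. Suppose that it is an $H^1$ limit of states~\eqref{eq:ansatz} with fixed $K$ and $m$.

\emph{(i)} Then $K+m\ge P+1$.

\emph{(ii)} If each $\eta_k$ is the product of a spin-up and a spin-down determinant, then $K+m\ge3P+1$.
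\end{theorem}

A restricted closed-shell determinant has the nonvanishing property with $P=N/2$. For exact eigenfunctions we take it as an assumption. If $\psi_0$ is an isolated nondegenerate ground state of its spin sector, every normalized minimizing sequence converges to it in $H^1$, up to phases. Below the thresholds of Theorem~\ref{thm:coulomb}, the infimum of the variational energy is then strictly above the exact energy.

\emph{Comparison with other universality results---}
The closest result is that of Carleo and Rossi~\cite{carleo2026}, from whom we take the use of Sobolev norms and the deletion of sets of small capacity. Their symmetric factors are unrestricted. Theorem~\ref{thm:main} shows that realizing those factors by one sum pooling requires a width close to $dN$, and it gives the trade-off for larger $K$.

For uniform approximation by Deep Sets, the latent width must grow with $N$~\cite{wagstaff2022,syed2026}. Our eight-feature construction conflicts neither with those bounds nor with the linear width of Ref.~\cite{fu2026}. It uses a different norm, and its determinants carry information about the amplitude as well as the sign.

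The proofs use several older ideas. Encoding a discrete set in the digits of one sum appears in Ref.~\cite{zaheer2017}, and gluing local Taylor fits is standard in network approximation~\cite{yarotsky2017}. Parameter counting for superpositions goes back to Vitushkin~\cite{vitushkin1954} and Warren~\cite{warren1968}. Theorems~\ref{thm:explicit}(ii) and~\ref{thm:coulomb}(i) make such a count explicit through Galois conjugation, as in algebraic complexity theory~\cite{heintz1980}.

We have not determined the exact additive constant in Eq.~\eqref{eq:law}, or the smallest usable width. The construction is also not efficient. Its features $A_\nu$ have a very large range, and the size of its readouts is not controlled. The lower bounds hold for networks of any size and precision, but only for the architecture~\eqref{eq:ansatz}. They do not cover attention, pair features or backflow, and the Corollary shows that a second pooling stage already removes them in $H^1$.

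\emph{Supplementary Material---}
The proofs of Lemma~\ref{lem:generic} and of Theorems~\ref{thm:explicit} and~\ref{thm:coulomb} follow.

\clearpage
\onecolumngrid

\begin{center}
{\large\bfseries Supplementary Material}
\end{center}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We use the standard dimension theory of semialgebraic sets~\cite{bcr1998}. Taking the closure preserves dimension. A set whose fibers over a base all have codimension at least $c$ itself has codimension at least $c$. Conversely, a set of codimension at least $c$ has generic fibers of codimension at least $c$.

\section*{Choice of the determinants and features}

\subsection*{Deleting small sets}

The following is a version of the logarithmic cutoff of Ref.~\cite{carleo2026} for semialgebraic sets.

\begin{lemma}
\label{lem:delete}
Let $u\in C_c^\infty(\R^D)$ be antisymmetric, and let $Z\subset\R^D$ be closed, semialgebraic and permutation invariant. Suppose that either \emph{(a)} $Z$ has codimension at least $2s$, or \emph{(b)} $Z$ has codimension at least $2$ and $u=0$ on $Z$. Then $u$ is an $H^s$ limit of smooth antisymmetric functions supported in $\operatorname{supp}u\setminus Z$.
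\end{lemma}

\begin{proof}
Intersect $Z$ with a large closed ball centered at the origin and containing $\operatorname{supp}u$. The $\delta$-neighborhood of a bounded semialgebraic set of codimension $c$ has volume $O(\delta^c)$~\cite{wongkew1993}. By mollification, choose $\chi_j$ equal to $1$ within distance $4^{-j}$ of $Z$ and to $0$ beyond distance $3\cdot4^{-j}$, with $|\partial^\alpha\chi_j|\le C4^{j|\alpha|}$. For $|\alpha|\le s$, write
\[
\partial^\alpha(u\chi_j)=\chi_j\partial^\alpha u+f_{j,\alpha}.
\]
The $L^2$ norms of the first terms decay geometrically. For fixed $\alpha$, the $f_{j,\alpha}$ are supported in disjoint shells. In case (a), $|f_{j,\alpha}|\le C4^{sj}$ on a volume $O(4^{-2sj})$. In case (b), $|u|\le C4^{-j}$ on the shell, so $|f_{j,\alpha}|\le C4^j$ on a volume $O(4^{-2j})$. In both cases $\|f_{j,\alpha}\|_2\le C$.

The average $\chi=T^{-1}\sum_{j=1}^T\chi_j$ equals $1$ near $Z$ and satisfies $\|u\chi\|_{H^s}^2\le C/T$. The antisymmetrization of $u(1-\chi)$ has the required support and converges to $u$ as $T\to\infty$.
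\end{proof}

\subsection*{Proof of Lemma~\ref{lem:generic}}

We may assume that $K=\binom{q+s}{s}+s-1$. Take $\bm g$ and the orbitals to be polynomials of degree at most $N(s+1)$, with real and complex coefficients respectively. Such polynomials can have arbitrary prescribed jets at any $N$ distinct points.

Put $p=D-q$. For each collision-free $\bm R$, the map from $\bm g$ to the Jacobian of $\bm G$ at $\bm R$ is linear and onto the real $p\times D$ matrices. Matrices of rank less than $p$ have codimension $q+1\ge2s$, and there are none if $p=0$. The pairs $(\bm R,\bm g)$ with deficient rank therefore have codimension at least $2s$. Fix a generic $\bm g$. The set $Z_1$ of collision-free configurations with deficient rank then has codimension at least $2s$.

Now fix a collision-free $\bm R\notin Z_1$. By Lemma~\ref{lem:local}, $\dim J/I=\binom{q+s}{s}$. The jets of Slater determinants span $J$. Indeed, if orbital $a$ has zero jet at every $\bm r_i$ with $i\ne a$, the jet of the determinant is a product of $N$ arbitrary one-particle jets, and such products include all monomials. Consequently, the orbital coefficients for which a determinant falls in a given proper subspace of $J/I$ form a proper complex algebraic set. This set has real codimension at least two.

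Choose the $K$ determinants one after another. If they fail to span $J/I$, then at $s$ or more steps the new determinant lies in the proper subspace spanned by its predecessors. Each such step costs real codimension two, and there are finitely many choices of steps. Failure thus has codimension at least $2s$ in the orbital coefficients, for each $\bm R$. Fix generic orbitals. The set $Z_2$ of collision-free $\bm R\notin Z_1$ at which they fail has codimension at least $2s$.

The set $Z_1\cup Z_2$ is permutation invariant. By Lemma~\ref{lem:local}, $W_{\bm R}(\bm G)=J$ at every collision-free configuration outside it. Smooth compactly supported antisymmetric functions are dense in $H^s_-$. They vanish on the collision set, which has codimension $d\ge2$. Apply Lemma~\ref{lem:delete}(b) to the collision set, and then Lemma~\ref{lem:delete}(a) to the closure of $Z_1\cup Z_2$. \qed

\section*{Quantitative and explicit lower bounds}

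In this section $s=1$ and $\kappa=K+m$, so that $\dim W_{\bm R}(\theta)\le\kappa$. Let $U_{\bm R}(\theta)\subset\C^D$ be the projection of $W_{\bm R}(\theta)$ onto the gradient components.

\subsection*{Counting patterns}

A collection of $T$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(C\Delta T)^v$ sign patterns, zeros included, where $C$ is an absolute constant~\cite{warren1968,pollack1993}. Consider a test that compares a given number with the distance from a given vector to $W_{\bm R}(\theta)$ or to $U_{\bm R}(\theta)$. It involves only the one-particle data at the $N$ points of $\bm R$. By quantifier elimination, it is a Boolean combination of polynomial sign conditions whose number and degrees depend only on $d$, $N$, $K$ and $m$. Since $\theta$ has $2bM$ real coordinates, we obtain:
\begin{equation}
\text{any list of $O(M^N)$ such tests has at most $e^{O(M\log M)}$ joint outcomes as $\theta$ varies.}
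\label{eq:patterns}
\end{equation}
The bound does not depend on the given vectors and numbers.

\subsection*{Proof of Theorem~\ref{thm:explicit}(i)}

We may assume that $\kappa<D$. Let $\bm e_1,\dots,\bm e_D$ be the coordinate vectors, and index the configurations of a grid by $c\in\{1,\dots,M\}^N$. For every $c$ and $\theta$,
\[
\frac1D\sum_{j=1}^D\dist\big(\bm e_j,U_c(\theta)\big)^2\ge1-\frac\kappa D.
\]
Fix a small $\delta>0$ and round each squared distance down to a multiple of $\delta$. By Eq.~\eqref{eq:patterns}, only $e^{O(M\log M)}$ rounded arrays occur. Choose indices $j(c)$ independently and uniformly in $\{1,\dots,D\}$. For one rounded array, the average over $c$ of the selected entries falls below $1-\kappa/D-2\delta$ with probability at most $e^{-2\delta^2M^N}$, by Hoeffding's inequality. Since $N\ge2$, for large $M$ some choice of indices satisfies
\begin{equation}
M^{-N}\sum_c\dist\big(\bm e_{j(c)},U_c(\theta)\big)^2\ge1-\frac\kappa D-2\delta
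\qquad\text{for all }\theta.
\label{eq:average}
\end{equation}

Take $M$ to be a $d$th power. Divide each of $N$ disjoint unit cubes in $\R^d$ into $M$ equal subcubes. Their product $Q$ is divided into $M^N$ cells, with corners $\bm R_c$. Let $u\ne0$ be a smooth bump supported inside the reference cell. On cell $c$ put
\[
\psi(\bm R)=u(\bm R-\bm R_c)\exp\big(\mathrm i\lambda\,\bm e_{j(c)}\cdot\bm R\big),
\qquad
\bm V(\bm R)=\mathrm i\lambda\,\psi(\bm R)\,\bm e_{j(c)},
\]
and extend $\psi$ antisymmetrically.

Let $\psi'\in\F(K,m)$. For each offset $\bm Y$, the configurations $\bm R_c+\bm Y$ form a product grid. For almost every $\bm Y$, Eq.~\eqref{eq:chain} gives one $\theta$ with $\nabla\psi'(\bm R_c+\bm Y)\in U_c(\theta)$ for all $c$. Apply Eq.~\eqref{eq:average} and integrate over $\bm Y$ to get
\[
\|\bm V-\nabla\psi'\|_{L^2(Q)}^2\ge\Big(1-\frac\kappa D-2\delta\Big)\|\bm V\|_{L^2(Q)}^2.
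\]
The norm of $\nabla\psi-\bm V$ on $Q$ is independent of $\lambda$, while that of $\bm V$ is proportional to $\lambda$. Taking $\delta<\varepsilon/2$ and then $\lambda$ large proves the inequality on $Q$, uniformly in $\psi'$. Summing over the $N!$ permuted copies of $Q$ completes the proof. \qed

\subsection*{Sums of interparticle distances}

Let $E$ be a nonempty set of particle pairs. Write $\operatorname{rk}E$ for the dimension of the span of the vectors $\nabla|\bm r_i-\bm r_j|\in\R^D$, $\{i,j\}\in E$, at a generic configuration.

\begin{lemma}
\label{lem:roots}
Let $Q$ be a product of $N$ disjoint open cubes, and let $\bm f:Q\to\C^D$ be a rational map without poles in $Q$. Put
\begin{equation}
v(\bm R)=\Big(1,\ \bm f(\bm R)+\tfrac12\sum_{\{i,j\}\in E}\nabla|\bm r_i-\bm r_j|\Big).
\label{eq:v}
\end{equation}
Suppose that, for every $M$, the array $(v(\bm R))$ belongs to $\overline{\V}_M$ for almost every product grid in $Q$. Then $K+m\ge1+\operatorname{rk}E$.
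\end{lemma}

\begin{proof}
Let $\mathbb K_0$ be the field generated by the coefficients of $\bm f$. Take a prime $M\ge N$. Choose a grid that satisfies the hypothesis and whose coordinates are algebraically independent over $\mathbb K_0$; almost every grid qualifies. Let $\mathbb K$ be the field obtained by adjoining these coordinates.

For distinct pairs of grid points $\bm x,\bm y$, the polynomials $|\bm x-\bm y|^2$ are coprime. They are squarefree because $d\ge2$. No nonempty product of them is therefore a square in $\mathbb K$. It follows that automorphisms over $\mathbb K$ can change the signs of the distances $|\bm x-\bm y|$ independently. These automorphisms fix the values of $\bm f$ and preserve the rational equations of $\overline{\V}_M$. Hence the array~\eqref{eq:v} remains in $\overline{\V}_M$ after any assignment of signs to its distance terms, with one sign for each pair of grid points.

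Label the points of each particle by residues modulo $M$. For each pair of residues $(\alpha,\beta)$, consider the configuration in which particle $i$ occupies point $\alpha+\beta i$. Any two of these $M^2$ configurations share at most one point. Their signs can thus be assigned independently, in $2^{|E|M^2}$ ways.

Suppose that $\kappa\le\operatorname{rk}E$. At each of these configurations, the $2^{|E|}$ sign variants of $v(\bm R)$ span a space of dimension $1+\operatorname{rk}E>\kappa$. By compactness of the Grassmannian, there is a $\delta>0$ such that, at each configuration, every subspace of dimension at most $\kappa$ is farther than $\delta$ from at least one variant.

For each $\theta$, record which variants are within $\delta$ of $W_{\bm R}(\theta)$ at each of the $M^2$ configurations. By Eq.~\eqref{eq:patterns}, there are $e^{O(M\log M)}$ records. Each record accepts at most $(2^{|E|}-1)^{M^2}$ sign assignments. Every assignment is accepted by some record, since its array is a limit of arrays in $\V_M$. Therefore
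\[
2^{|E|M^2}\le e^{O(M\log M)}\,\big(2^{|E|}-1\big)^{M^2},
\]
which is false for large $M$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:explicit}(ii)}

Choose a product $Q$ of disjoint cubes on which $\Phi\ne0$. Since $\Phi$ is a polynomial times a Gaussian, $\bm f=\nabla\Phi/\Phi$ is rational. The vector $j_{\bm R}\psi_{\rm SJ}/\psi_{\rm SJ}(\bm R)$ has the form~\eqref{eq:v}, with $E$ the set of all pairs. The set $\overline{\V}_M$ is invariant under rescaling the jet at each configuration separately. Equation~\eqref{eq:grid} therefore gives the hypothesis of Lemma~\ref{lem:roots}.

For $N\ge d+1$ generic points, the only infinitesimal motions that preserve all distances are rigid motions~\cite{asimow1978}. Thus $\operatorname{rk}E=dN-d(d+1)/2$, and the bound follows. \qed

\subsection*{Proof of Theorem~\ref{thm:coulomb}}

We use the following regularity theorem~\cite{fournais2005}. Every bound-state eigenfunction of $\hat H$ can be written as
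\begin{equation}
\psi_0=e^F\phi,\qquad
F=\tfrac12\sum_{i<j}|\bm r_i-\bm r_j|-\sum_{i,I}Z_I|\bm r_i-\bm X_I|,\qquad
\phi\in C^1(\R^{3N}).
\label{eq:cusp}
\end{equation}
Let $E$ consist of the $P$ pairs, and let $\bm R^*$ be a configuration where they coalesce and $\psi_0\ne0$. By continuity, we may assume that $\bm R^*$ has no other electron--electron or electron--nucleus coalescence.

(i) The derivation of Eq.~\eqref{eq:grid} treats the data of different particles as independent parameters. It therefore applies to spin-dependent orbitals and features. Since $\overline{\V}_M$ is closed and $\psi_0$ is $C^1$ away from coalescences, Eq.~\eqref{eq:grid} holds for \emph{every} grid whose configurations have no coalescence.

Let $\bm Y$ run over any grid in a product of disjoint cubes. For small $t>0$, the configurations $\bm R^*+t\bm Y$ form such a grid. By Eq.~\eqref{eq:cusp},
\[
\lim_{t\downarrow0}\frac{\nabla\psi_0}{\psi_0}(\bm R^*+t\bm Y)
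=\bm f+\tfrac12\sum_{\{i,j\}\in E}\nabla_{\bm Y}|\bm y_i-\bm y_j|,
\]
where $\bm f$ is a constant vector. The limiting array of rescaled jets lies in $\overline{\V}_M$. The pairs are disjoint, so $\operatorname{rk}E=P$. Lemma~\ref{lem:roots} gives $K+m\ge P+1$.

(ii) Number the spin-up members of the pairs $1,\dots,P$. A trial state now has the form
\[
\psi=\sum_k\rho_k(\bm\xi^\uparrow+\bm\xi^\downarrow)\,\eta_k^\uparrow(\bm R^\uparrow)\,\eta_k^\downarrow(\bm R^\downarrow).
\]
Write $\nabla'=(\nabla_1,\dots,\nabla_P)$. Almost everywhere, the vector $(\psi,\nabla'\psi)\in\C^{3P+1}$ lies in the span of the $K+m$ vectors $(\eta_k^\uparrow,\nabla'\eta_k^\uparrow)$ and $(0,\nabla'\xi_a^\uparrow)$. This span does not depend on $\bm R^\downarrow$. If $K+m\le3P$, some unit covector annihilates it. Every trial state then obeys
\begin{equation}
\|\psi-\psi_0\|_{H^1}^2\ge\int\mu(\bm R^\uparrow)\,d\bm R^\uparrow,
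\qquad
\mu(\bm R^\uparrow)=\min_{|a|=1}\int\Big|a_0\psi_0+\sum_{i=1}^P\bm a_i\cdot\nabla_i\psi_0\Big|^2d\bm R^\downarrow.
\label{eq:gram}
\end{equation}

It remains to show that $\mu>0$ for almost every $\bm R^\uparrow$ near the spin-up part of $\bm R^*$. Suppose that $\mu=0$ at such a point. For a minimizing $a$, the integrand vanishes at every $\bm R^\downarrow$ without coalescences, by continuity. Fix $i\le P$, and place the spin-down electrons near their positions in $\bm R^*$, with no coalescence. Now move the partner of electron $i$ to $\bm r_i-t\bm n$, where $\bm n$ is a unit vector, and let $t\downarrow0$. By Eq.~\eqref{eq:cusp}, the expression inside the modulus tends to
\[
\text{const}+\tfrac12(\bm a_i\cdot\bm n)\,\psi_0 .
\]
The constant is independent of $\bm n$, and $\psi_0\ne0$ at the limiting configuration. The limit vanishes for every $\bm n$, so $\bm a_i=0$. This holds for each $i$, and then $a_0=0$ as well, contradicting $|a|=1$. The lower bound in Eq.~\eqref{eq:gram} is therefore positive and independent of the trial state. \qed

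\end{document}
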